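# The efficiency bound for cluster-randomized experiments under cluster-dependent sampling, and when it can be attained

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster-randomized experiments often enroll only part of each cluster, in numbers that depend on treatment and on cluster characteristics. Wang, Park, Small and Li (2024) proposed covariate-adjusted estimators for this setting and stated that they attain the semiparametric efficiency bound. We show that the bound is smaller in general, and we derive it for cluster-average and individual-average treatment effects. In their own simulation design the bound is below 19, whereas their asymptotic variance exceeds 280. We then construct two estimators. The first needs no working model, nuisance rate or smoothness condition, and it can be applied on top of theirs without increasing the asymptotic variance. The second attains the bound when $\alpha+\beta>q/2$, where $q$ is the number of cluster-level covariates and $\alpha,\beta$ are the Hölder indices of the enrollment and within-cluster distributions. This threshold is sharp: when $\alpha+\beta<q/2$, the exact local minimax risk is the variance of the first estimator.

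## 1 Introduction

In many cluster-randomized experiments, participants are recruited after their clusters have been assigned to treatment. The number recruited can then depend on the assignment, the size of the source population and other cluster attributes. Wang, Park, Small and Li (2024), henceforth WPSL, formalized this as cluster-dependent sampling. Their Theorem 3 presents an efficient influence function. Their Theorem 4 shows that a cross-fitted estimator has this influence function when three nuisance functions are estimated at rate $o_p(m^{-1/4})$, where $m$ is the number of clusters.

Two difficulties remain. First, the sampling model restricts the observed-data distribution, so an estimand has many influence functions. Covariate averages over enrolled individuals are balanced across arms even if the arms never enroll the same number of people. Moreover, clusters with different enrollment measure the same conditional mean with different precision. The influence function of WPSL does not fully use either fact. Second, some of these restrictions can be exploited only by smoothing over cluster-level covariates, so the efficiency bound need not be attainable.

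We address both difficulties. Theorem 1 identifies the tangent space and the efficient influence function. The estimators of WPSL remain valid, but their efficiency claim fails in general, and the loss can be arbitrarily large. Theorem 2 gives a model-robust estimator and two versions of an efficient estimator. Theorem 3 determines the exact local minimax risk on both sides of the threshold $\alpha+\beta=q/2$. The rate is $m^{-1/2}$ on both sides, but the optimal variance changes.

Our results relate to several lines of work. Balzer et al. (2019), Su and Ding (2021) and Li et al. (2025) studied covariate adjustment under cluster randomization, and Bugni et al. (2025) studied inference with within-cluster sampling. Wang, Li and Wang (2024) averaged individual-level predictions over enrolled individuals, which gives augmentations like our (3) with $r=1$. Chen and Li (2026) treated pairwise estimands and described an extension to subsampling. The role of size-dependent weights in clustered means is classical (see Nevalainen et al., 2014). Berrett (2024) characterized efficiency by a quadratic optimization when complete data are supplemented by incomplete data. In our problem no cluster need be completely observed, and exchangeability adds restrictions. To our knowledge, the bounds below have not appeared before.

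We also borrow several techniques. Our within-arm augmentations adapt those for monotone missing data (Robins et al., 1994), and we regress on a growing set of control variates (see Portier and Segers, 2019). The analysis of series residuals follows Donald and Newey (1994) and Cattaneo et al. (2018). The random-sign construction comes from Robins et al. (2009), where the same threshold governs the rate of convergence. That information bounds can be unattainable without smoothness goes back to Ritov and Bickel (1990) and Robins and Ritov (1997).

Section 2 gives the framework. Section 3 derives the efficiency bound, Section 4 the estimators, and Section 5 the minimax results. Section 6 concludes. All proofs are in the Supplementary Material below.

## 2 Notation, estimands, and assumptions

A cluster has source population size $N$, covariates $C\in\mathbb R^q$ and treatment $A\in\{0,1\}$. Put $Z=(N,C)$ and $I_a=I\{A=a\}$. Individual $j\le N$ has covariates $X_j\in\mathbb R^p$ and potential outcomes $Y_j(0),Y_j(1)$. Under treatment $a$, the cluster enrolls $M(a)$ individuals, and $M=M(A)$. Let $r_0$ be a known integer-valued function with $1\le r_0(Z)\le M(a)\le N$. The choice $r_0=1$ is always available.

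The estimands are
$$
\mu(a)=\frac{E\{\omega N^{-1}\sum_{j\le N}Y_j(a)\}}{E(\omega)},\qquad \Delta=f\{\mu(1),\mu(0)\}.
$$
The weight $\omega=1$ gives the cluster-average effect and $\omega=N$ the individual-average effect. The function $f$ is twice continuously differentiable near the true value, where its partial derivative in $\mu(a)$ is $\dot f_a$.

**Assumption 1 (Super-population).** The $m$ clusters are independent and identically distributed, and $E[\omega^2\{1+N^{-1}\sum_jY_j(a)^2\}]<\infty$ for $a=0,1$.

**Assumption 2 (Cluster randomization).** The treatment is independent of all covariates, potential outcomes and potential enrollments, and $\pi=pr(A=1)\in(0,1)$ is known. We write $\pi_a=pr(A=a)$.

**Assumption 3 (Cluster-dependent sampling).** (a) Given $\{Z,X,Y(a),M(a)\}$, the set enrolled under treatment $a$ is uniform among subsets of size $M(a)$. (b) Given $Z$, $M(a)$ is independent of $\{X,Y(a)\}$.

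These assumptions are implied by those of WPSL, and they allow $N$ to be unbounded.

We treat individual labels as arbitrary and list the enrolled individuals in random order. Write $W_j=\{X_j,Y_j(0),Y_j(1)\}$, $R_j(a)=\{X_j,Y_j(a)\}$ and $R_j=R_j(A)$. After a random relabeling, the model is described by triples $P=(P_Z,\lambda,Q)$, as follows. Given $Z=z$, the sequence $W=(W_1,\dots,W_N)$ has an exchangeable law $Q_z$. Independently of $W$, the pair $(A,M)$ equals $(a,k)$ with probability $\pi_a\lambda_a(k\mid z)$. We observe
$$
O=(Z,A,M,R_1,\dots,R_M).
$$

The next assumption is needed for lower bounds, but not for the validity of our estimators.

**Assumption 4 (Non-degeneracy).** For almost every $z=(n,c)$, $Q_z$ has the same null sets as $\nu_z^{\otimes n}$, for some law $\nu_z$ under which $Y_j(0)$ and $Y_j(1)$ are independent given $X_j$.

This concerns null sets only and permits arbitrarily strong intracluster correlation short of perfect correlation. The coupling of $Y(0)$ and $Y(1)$ affects neither $O$ nor $\Delta$, so it suffices that one coupling satisfies it.

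Let $\mathbb P_m$ denote the average over clusters, and let $\overline Y^o=M^{-1}\sum_{j\le M}Y_j(A)$. The unadjusted estimator substitutes $\mathbb P_m(\omega I_a\overline Y^o)/\mathbb P_m(\omega I_a)$ for $\mu(a)$. Its influence function is
$$
\phi=\sum_a\frac{\dot f_a\,\omega I_a}{\pi_aE(\omega)}\{\overline Y^o-\mu(a)\}.\tag{1}
$$
Define
$$
\eta_a=E(\overline Y^o\mid A=a,Z,M,X_1,\dots,X_M),\quad \zeta_a=E(\overline Y^o\mid A=a,Z),\quad \kappa_a=pr(A=a\mid Z,M).
$$
The influence function of WPSL can be rearranged as
$$
\phi_{\rm WPSL}=\phi-\sum_a\frac{\dot f_a\,\omega}{\pi_aE(\omega)}\Big[(I_a-\kappa_a)(\eta_a-\zeta_a)+(I_a-\pi_a)\{\zeta_a-\mu(a)\}\Big].\tag{2}
$$
We denote its variance by $V_{\rm WPSL}$.

## 3 Efficient influence functions

### 3.1 Restrictions implied by the design

A *kernel of order $r$* is a symmetric function $g$ of $r$ individuals. For $k\ge r$, let $U_kg$ be its average over all $r$-subsets of the first $k$ individuals. A *box* is a product of intervals with rational or infinite endpoints, and a *box kernel* is the symmetrized indicator of a box. Below, $D$ ranges over boxes, $r$ over positive integers, and $g$ over box kernels of order $r$.

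The first family of control variates consists of known functions of the data:
$$
b=(A-\pi)\,I\{Z\in D,\ r\le r_0(Z)\}\,U_Mg(X).\tag{3}
$$
The second family consists of residual products:
$$
b=G(u-\bar u)(v-\bar v),\qquad \bar u=E(u\mid G=1,Z),\quad \bar v=E(v\mid G=1,Z),\tag{4}
$$
where $(G,u,v)$ has one of two forms.

| Comparison | $G$ | $u$ | $v$ |
|---|---|---|---|
| Between arms | $I\{Z\in D,\ M\ge r\}$ | $A$ | $U_Mg(X)$ |
| Within arm $a$ | $I\{Z\in D,\ A=a,\ M\ge r\}$ | $I\{M=r\}$ | $U_Mg(R)$ |

Both families are countable. Their members are bounded by one and have mean zero (Lemma 2).

Let $\mathcal H$ be the space of mean-zero, square-integrable functions of $O$ that are symmetric in $R_1,\dots,R_M$. Let $\mathcal B_0$ be the closed linear span of (3), and let $\mathcal B$ be the closed linear span of (3) and (4). With $\Pi$ denoting orthogonal projection, define
$$
\phi_{\rm rob}=\phi-\Pi(\phi\mid\mathcal B_0),\qquad \phi_{\rm eff}=\phi-\Pi(\phi\mid\mathcal B).
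$$
Their variances satisfy $V_{\rm rob}\ge V_{\rm eff}$.

### 3.2 The efficiency bound

Theorem 1 says that (3) and (4) exhaust the restrictions of the model.

**Theorem 1.** *Suppose Assumptions 1–4 hold.*

*(a) The tangent space is the orthogonal complement of $\mathcal B$ in $\mathcal H$. The efficient influence function for $\Delta$ is $\phi_{\rm eff}$, and the semiparametric efficiency bound is $V_{\rm eff}$.*

*(b) We have $\phi_{\rm WPSL}-\phi\in\mathcal B$ and*
$$
V_{\rm WPSL}=V_{\rm eff}+\|\Pi(\phi_{\rm WPSL}\mid\mathcal B)\|^2 .
$$
*Thus $\phi_{\rm WPSL}$ is efficient if and only if it is uncorrelated with every function in (3) and (4).*

WPSL obtained (2) by differentiating one identification formula. This gives a valid influence function, which still has to be projected onto the tangent space. The projection is explicit when the true law is a mixed model, even though the analyst does not assume one.

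**Proposition 1.** *Suppose Assumptions 1–3 hold, $N$ is bounded, and the $X_j$ are independent and identically distributed given $Z$. For both arms, suppose that $Y(a)$ given $(X,Z)$ is normal with means $\xi_a(X_j,Z)$ and covariance $\sigma_a^2(Z)\mathrm I+\tau_a^2(Z)11^\top$, where $\sigma_a^2>0$. Put*
$$
H_a(k)=(\tau_a^2+\sigma_a^2/k)^{-1},\qquad \bar\xi_a=M^{-1}\sum_{j\le M}\xi_a(X_j,Z).
$$
*The efficient influence function for the cluster-average mean $\mu(a)$ is*
$$
\frac{I_a}{\pi_a}\frac{H_a(M)}{E\{H_a(M)\mid A=a,Z\}}(\overline Y^o-\bar\xi_a)+\frac{M}{E(M\mid Z)}(\bar\xi_a-\zeta_a)+\zeta_a-\mu(a).\tag{5}
$$
*If $\operatorname{var}\{\xi_a(X_1,Z)\mid Z\}>0$ almost surely, then the WPSL influence function for $\mu(a)$ is efficient if and only if $M$ is a function of $Z$.*

For such laws, efficiency of (2) fails as soon as enrollment depends on treatment or has any residual randomness.

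The gap is large in the first simulation experiment of WPSL with cluster-dependent sizes. In that design, $\pi=1/2$ and $N$ is uniform on $\{10,50\}$. The covariate $C_2$ is binary, with mean $1/2$ when $N=10$, and
$$
M(1)=N/5+5C_2,\qquad M(0)=3+3I\{N=50\}.
$$
Given $Z$, the $X_{j1}$ are independent Bernoulli$(N/50)$ variables. Given these and $Z$, the $X_{j2}$ are independent normal variables with variance 9. The outcomes are
$$
Y_j(a)=aN/5+N\sin(C_1)(2C_2-1)/30+5e^{X_{j1}}|X_{j2}|+(1-a)\gamma+e_{aj},
$$
where $\gamma$ and the $e_{aj}$ are independent standard normal errors.

**Proposition 2.** *In this design, for the cluster-average difference,*
$$
18.8<V_{\rm eff}=V_{\rm rob}<19,\qquad V_{\rm WPSL}>280 .
$$
*The equality holds already with $r_0=1$.*

At $m=100$, the bound corresponds to an asymptotic standard error of about 0.43. WPSL report an empirical standard error of 1.89 for their machine learning estimator (their Table 1, Scenario 4).

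## 4 Model-robust and efficient covariate adjustment

### 4.1 Construction of the estimators

We start from an estimator $\widetilde\Delta$ and estimated influence values $\widehat\varphi_i$ such that, for some $\varphi\in\mathcal H$,
$$
\widetilde\Delta-\Delta=\mathbb P_m\varphi+o_p(m^{-1/2}),\qquad \mathbb P_m(\widehat\varphi-\varphi)^2=O_p(m^{-1/2}).\tag{6}
$$
The unadjusted estimator satisfies (6) with $\varphi=\phi$. Under the conditions of Theorem 4(b) of WPSL, their estimator satisfies it with $\varphi=\phi_{\rm WPSL}$.

Enumerate the control variates in a fixed order, and let $b=(b_1,\dots,b_L)^\top$. For each $l$ we specify below estimated values $\widehat b_{il}\in[-1,1]$ and a statistic $\widehat T_l$ approximating $\mathbb P_mb_l$. Then we set
$$
\widehat\gamma\in\arg\min_{\|\gamma\|_2\le L}\mathbb P_m(\widehat\varphi-\gamma^\top\widehat b)^2,\qquad
\widehat\Delta=\widetilde\Delta-\widehat\gamma^\top\widehat T,\qquad
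\widehat V=\mathbb P_m(\widehat\varphi-\widehat\gamma^\top\widehat b)^2.\tag{7}
$$
There are three versions, each with an error level $\rho_m$.

*Model-robust version.* Use only family (3), with $\widehat b=b$ and $\widehat T=\mathbb P_mb$. Put $\rho_m=m^{-1/4}$.

*Machine learning version.* Use both families and treat (3) as above. For (4), estimate $\bar u$ and $\bar v$ by $[0,1]$-valued regressions on $Z$, cross-fitted over a fixed number of folds (Chernozhukov et al., 2018). Substitute them to obtain $\widehat b$, and set $\widehat T=\mathbb P_m\widehat b$. Let $e_u$ and $e_v$ be the $L_2(P)$ norms of $G$ times the two regression errors. Let $\rho_m\ge m^{-1/4}$ satisfy, for every fold and every $l\le L$,
$$
E(e_u^2+e_v^2+me_u^2e_v^2)\le\rho_m^2 .
$$

*Series version.* Use both families and treat (3) as above. Suppose $C\in[0,1]^q$, and divide this cube into cells of side $h=\lceil(m/\log^2m)^{1/q}\rceil^{-1}$. For (4), within each cell and each value of $N$, regress $u$ and $v$ on polynomials in $C$ of degree at most $\lfloor q/2\rfloor$, using the clusters with $G=1$. Let $\widehat T_l$ be $m^{-1}$ times the sum of the products of the two least-squares residuals. Let $\widehat b_{il}$ be the product of the residuals after each is truncated to $[-1,1]$, and zero if $G_i=0$. Put $\rho_m=1/\log m$.

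The series version uses the following condition, in which $\|\cdot\|_{C^s}$ is the Hölder norm of order $s$ on $[0,1]^q$.

**Assumption 5 (Smoothness in cluster-level covariates).** The size $N$ is bounded and $C\in[0,1]^q$ with $q\ge1$. Each function $\lambda_a(k\mid n,\cdot)$ is identically zero or everywhere positive. For some $\alpha,\beta>0$,
$$
\|P\|_{\alpha,\beta}:=\max_{a,k,n}\|\lambda_a(k\mid n,\cdot)\|_{C^\alpha}+\max_n\sup_{|g|\le1}\Big\|c\mapsto\int g\,dQ_{(n,c)}\Big\|_{C^\beta}<\infty .
$$

### 4.2 Asymptotic properties

**Theorem 2.** *Suppose Assumptions 1, 2 and 3(a) and condition (6) hold. Let $L\to\infty$ with $L^4\rho_m\to0$. In each case below,*
$$
\widehat\Delta-\Delta=\mathbb P_m\varphi^*+o_p(m^{-1/2}),\qquad \widehat V\xrightarrow{p}E(\varphi^{*2}).
$$

*(a) For the model-robust version, $\varphi^*=\varphi-\Pi(\varphi\mid\mathcal B_0)$, with no further condition. The asymptotic variance never exceeds that of $\widetilde\Delta$. It equals $V_{\rm rob}$ if $\widetilde\Delta$ is the unadjusted estimator.*

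*(b) For the machine learning version started from the unadjusted estimator, $\varphi^*=\phi_{\rm eff}$ under Assumption 3(b).*

*(c) For the series version started from the unadjusted estimator, $\varphi^*=\phi_{\rm eff}$ under Assumptions 3(b) and 5, provided that $\alpha+\beta>q/2$.*

*In each case, $(m/\widehat V)^{1/2}(\widehat\Delta-\Delta)\xrightarrow{d}\mathcal N(0,1)$ whenever $E(\varphi^{*2})>0$.*

**Remark 1.** Starting part (a) from the WPSL estimator strengthens their Theorem 4(b) under its own hypotheses. The variance falls by $\|\Pi(\phi_{\rm WPSL}\mid\mathcal B_0)\|^2$, which is the entire gap in Proposition 2. Starting from the unadjusted estimator removes all nuisance conditions as well as Assumption 3(b). The number enrolled may then depend on unmeasured features of the cluster.

**Remark 2.** Over Hölder classes in $q$ dimensions, an $o_p(m^{-1/4})$ rate requires each index to exceed $q/2$. Part (c) asks this only of their sum. It needs no smoothness in $X$, no density for $C$, and no knowledge of $\alpha$ or $\beta$. However, $\beta$ refers to a conditional distribution rather than a conditional mean, so Assumption 5 and the rate conditions of WPSL are not nested.

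## 5 Limits of covariate adjustment

We now ask what any estimator can achieve. Let $d(P',P)$ be the least $\epsilon$ such that $e^{-\epsilon}P_Z\le P_Z'\le e^{\epsilon}P_Z$, and such that the same inequalities hold for $\lambda_a(\cdot\mid z)$ and $Q_z$ for all $a$ and $z$. For $K>0$ and small $\epsilon>0$, define
$$
\mathcal U(K,\epsilon)=\{P':\|P'-P\|_{\alpha,\beta}\le K,\ d(P',P)\le\epsilon\},
$$
$$
\mathcal R_m(K,\epsilon)=\inf_{\widehat\Delta}\ \sup_{P'\in\mathcal U(K,\epsilon)}mE_{P'}\{\widehat\Delta-\Delta(P')\}^2 .
$$
Every $P'$ here satisfies the sampling model exactly. The infimum is over all estimators, regular or not.

**Theorem 3.** *Suppose Assumptions 1–5 hold and $C$ has a bounded density. Take $r_0(Z)$ to be the smallest possible value of $M$ given $Z$, which depends only on $N$ by Assumption 5. For every $K>0$,*
$$
\lim_{\epsilon\downarrow0}\liminf_{m\to\infty}\mathcal R_m(K,\epsilon)=\lim_{\epsilon\downarrow0}\limsup_{m\to\infty}\mathcal R_m(K,\epsilon)=
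\begin{cases}V_{\rm eff},&\alpha+\beta>q/2,\\ V_{\rm rob},&\alpha+\beta<q/2.\end{cases}
$$

Below the threshold, the variance in Theorem 2(a) is therefore optimal, although that estimator uses neither smoothness nor Assumption 3(b). The obstruction persists if uniformity is abandoned.

**Corollary 1.** *Under the conditions of Theorem 3, let $\alpha+\beta<q/2$. For every estimator sequence and all $K,\epsilon>0$, there is a fixed law $P'\in\mathcal U(K,\epsilon)$ such that*
$$
\limsup_m mE_{P'}\{\widehat\Delta-\Delta(P')\}^2\ge V_{\rm rob}(P').
$$

**Remark 3.** The jump at the threshold can be arbitrarily large. Let $N=n\ge2$ and $\pi=1/2$, with no individual-level covariates. Let $C$ be uniform, $M$ uniform on $\{1,n\}$, and the outcomes standard normal, all independently. For the difference estimand, $\phi=2(2A-1)\overline Y^o$ is orthogonal to $\mathcal B_0$, so $V_{\rm rob}=V_{\rm WPSL}=2(1+1/n)$. Formula (5) gives $V_{\rm eff}=8/(n+1)$.

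## 6 Concluding remarks

Cluster-dependent sampling leads to two optimal variances. The variance $V_{\rm rob}$ is attainable from randomization and uniform within-cluster sampling alone. The smaller variance $V_{\rm eff}$ also uses the conditional independence of enrollment size and cluster composition, and attaining it requires enough information about how both vary with $C$.

We have not determined the minimax risk at $\alpha+\beta=q/2$, nor the lower bounds at laws that violate Assumption 4. Our results are asymptotic. The growth condition on $L$ is conservative, and we have not studied how to choose control variates when there are few clusters.

## Supplementary material

### A Lemmas

Let $w$ range over functions $I\{N=n\}w_0(C)$ with $w_0$ smooth and compactly supported on $\mathbb R^q$. Define three linear spaces:

- $\mathcal S_Z$ is spanned by $w(Z)-Ew(Z)$;
- $\mathcal S_M$ is spanned by $w(Z)I_a[I\{M=k\}-\lambda_a(k\mid Z)]$;
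- $\mathcal S_W$ is spanned by $w(Z)\{g(W)-\int g\,dQ_Z\}$, with $g$ bounded and symmetric.

For $s_W\in\mathcal S_W$, put $\dot s_W=E(s_W\mid O)$. For small $t$, multiplying $P_Z$, $\lambda$ and $Q$ by $1+ts_Z$, $1+ts_M$ and $1+ts_W$ gives a submodel. Its observed-data density ratio is
$$
(1+ts_Z)(1+ts_M)(1+t\dot s_W).\tag{8}
$$
Let $\mathcal T$ be the closed span of the scores $s_Z,s_M,\dot s_W$. Let $\mathcal T_0$ be the closed span of $\mathcal T$ and all products $s_M\dot s_W$.

**Lemma 1.** *Fix $z=(n,c)$ satisfying Assumption 4. All equalities below are $Q_z$-almost sure.*

*(i) If $F$ is a kernel of order $k\le n$ and $U_nF=0$, then $F=0$.*

*(ii) Let $F$ be a kernel of order $k$ in $R(a)$, and $F'$ a kernel of order $k'$ in $R(1-a)$, with $k\le k'\le n$. If $U_nF=U_nF'$, then $F'=U_{k'}F$, and $F$ is a function of the covariates alone.*

*Proof.* By Assumption 4, we may work with independent draws from $\nu_z$.

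(i) Take $n+k$ draws. Almost surely, for each $n$-subset, the sum of $F$ over its $k$-subsets is zero. For $k\le n$, the square inclusion matrix between the $k$-subsets and the $n$-subsets of an $(n+k)$-set is nonsingular over $\mathbb R$ (Gottlieb, 1966). Hence $F$ vanishes on every $k$-subset.

(ii) Part (i) gives $F'=U_{k'}F$. The two sides are independent given the covariates, so both are functions of the covariates. Attach to each individual a conditionally independent copy $Y_j^*(a)$ of $Y_j(a)$. Then
$$
U_{k'}[F\{X,Y(a)\}-F\{X,Y^*(a)\}]=0.
$$
The argument for (i) gives $F\{X,Y(a)\}=F\{X,Y^*(a)\}$, which proves the claim. ∎

**Lemma 2.** *Under Assumptions 1–3, the functions (3) and (4) have mean zero given $Z$. They are orthogonal to every square-integrable function of $(Z,W)$ that is symmetric in the individuals. Moreover, $\mathcal B\perp\mathcal T$, $\mathcal B_0\perp\mathcal T_0$, and $\phi$ is orthogonal to every product $s_M\dot s_W$. The mean-zero property of (3) does not need Assumption 3(b).*

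*Proof.* Let $\mathcal F$ be generated by $(Z,A,M)$ and the unordered collection $W_1,\dots,W_N$. Uniform sampling gives $E(U_Mg\mid\mathcal F)=U_Ng$.

For (3), it follows that $E(b\mid\mathcal F)$ is $A-\pi$ times a function of $(Z,W)$. By randomization, this is orthogonal to functions of $(Z,W)$. Conditioning on the unordered covariates in place of $W$ shows that the mean is zero under Assumptions 2 and 3(a) alone.

For (3), and also for $\phi$, the conditional expectation given $\mathcal F$ does not involve $M$. Since $E(s_M\mid Z,A,W)=0$, these functions are orthogonal to $s_M$ and to $s_Ms_W$. They are functions of $O$, so they are also orthogonal to $s_M\dot s_W$.

For (4), we have $\bar v=E(U_Ng\mid Z)$, with $g$ applied to $X$ or $R(a)$, and
$$
E(b\mid\mathcal F)=G(u-\bar u)\cdot(U_Ng-\bar v).
$$
The first factor is a function of $(Z,A,M)$, and the second is a function of $(Z,W)$. Given $Z$, they are independent and both have mean zero. Their product is therefore orthogonal to functions of either kind. ∎

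**Lemma 3.** *Under Assumptions 1–4, $\mathcal H=\mathcal T\oplus\mathcal B$. If also $pr\{M=r_0(Z)\mid Z\}>0$ almost surely, then $\mathcal H=\mathcal T_0\oplus\mathcal B_0$.*

*Proof.* By Lemma 2, it suffices in each case to show that an element $\chi\in\mathcal H$ orthogonal to both spaces is zero.

*Common steps.* Orthogonality to $\mathcal S_Z$, to (3) with $g=1$, and to $\mathcal S_M$ gives $E(\chi\mid Z,A,M)=0$. Since $w$ and $D$ are arbitrary, each orthogonality relation also holds conditionally on $Z$. Box kernels are countable and determine integrable symmetric functions. We can thus fix $z=(n,c)$ outside one null set, work conditionally on it, and show that $E(\chi^2\mid z)=0$.

For $\lambda_a(k)>0$, let $\chi_{ak}$ be the restriction of $\chi$ to $\{A=a,M=k\}$, viewed as a kernel in $R(a)$. It is square-integrable with mean zero. Orthogonality to all $\dot s_W$ gives
$$
\sum_{a,k}\pi_a\lambda_a(k)\,U_n\chi_{ak}=0.\tag{9}
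$$

*First decomposition.* Let $k_a$ be the largest $k$ with $\lambda_a(k)>0$, and write $\chi_a=\chi_{ak_a}$. Take $r<k_a$ with $\lambda_a(r)>0$. Orthogonality to the within-arm functions says that $E(\chi\,U_Mg\mid A=a,M=r)$ equals $E(\chi\,U_Mg\mid A=a,M>r)$. Hence
$$
\chi_{ar}=\sum_{k>r}pr(M=k\mid A=a,M>r)\,E\{\chi_{ak}\mid R_1(a),\dots,R_r(a)\}.
$$
Downward induction on $r$ yields
$$
\chi_{ar}=E\{\chi_a\mid R_1(a),\dots,R_r(a)\}.\tag{10}
$$
By symmetry, assume $k_0\le k_1$. The between-arm functions with $r=k_0$, together with (10), give
$$
E(\chi_0\mid X_1,\dots,X_{k_0})=E(\chi_1\mid X_1,\dots,X_{k_0}).\tag{11}
$$
Put $F_a=\pi_a\sum_k\lambda_a(k)U_{k_a}\chi_{ak}$. By (9) and Lemma 1(ii), $F_0$ depends only on covariates and $F_1=-U_{k_1}F_0$. Using (10), exchangeability and (11),
$$
E(\chi^2)=\sum_{a,k}\pi_a\lambda_a(k)E(\chi_{ak}\chi_a)=E(F_0\chi_0)+E(F_1\chi_1)=E\{F_0(\chi_0-\chi_1)\}=0 .
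$$

*Second decomposition.* Orthogonality to all $s_M\dot s_W$ shows that $U_n\chi_{ak}$ is the same function $\Xi_a$ for every $k$ with $\lambda_a(k)>0$. By (9), $\pi_0\Xi_0+\pi_1\Xi_1=0$.

Let $r=r_0(z)$ and choose $a$ with $\lambda_a(r)>0$. Lemma 1(ii) shows that $\chi_{ar}=(a-\pi)F(X_1,\dots,X_r)$ for some square-integrable kernel $F$. Since $\sum_a\pi_a(a-\pi)=0$, the two parts of Lemma 1 then give $\chi=(A-\pi)U_MF$ in both arms.

Box kernels span a dense subspace of the square-integrable kernels, and $U_k$ is a contraction. Thus, conditionally on $z$, $\chi$ is a limit of linear combinations of the functions (3). It is also orthogonal to them, so it is zero. ∎

**Lemma 4.** *Let $b_1,b_2,\dots$ be mean-zero functions bounded by one, with closed span $\mathcal S$. Suppose (6) holds, $|\widehat b_{il}|\le1$, and*
$$
\max_{l\le L}E\big\{m(\widehat T_l-\mathbb P_mb_l)^2+\mathbb P_m(\widehat b_l-b_l)^2\big\}=O(\rho_m^2).\tag{12}
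$$
*If $m^{-1/4}=O(\rho_m)$, $L\to\infty$ and $L^4\rho_m\to0$, then the conclusions of Theorem 2 hold for (7) with $\varphi^*=\varphi-\Pi(\varphi\mid\mathcal S)$.*

*Proof.* Let $J(\gamma)=\gamma^\top E(bb^\top)\gamma-2\gamma^\top E(\varphi b)$. Define $\widehat J$ likewise with $\mathbb P_m$, $\widehat b$ and $\widehat\varphi$.

By (6), (12) and the Cauchy–Schwarz inequality, the two matrices differ by $O_p(L\rho_m)$ in Frobenius norm. The two vectors differ by $O_p(L^{1/2}\rho_m)$ in Euclidean norm. Therefore
$$
\sup_{\|\gamma\|_2\le L}|\widehat J(\gamma)-J(\gamma)|=O_p(L^3\rho_m).
$$
Let $\gamma_L$ minimize $J$ on this ball. By convexity,
$$
\|(\widehat\gamma-\gamma_L)^\top b\|_{L_2(P)}^2\le J(\widehat\gamma)-J(\gamma_L)=O_p(L^3\rho_m).
$$
Expand $(\widehat\gamma-\gamma_L)^\top b$ in an orthonormal basis of the span of $b_1,\dots,b_L$. The Cauchy–Schwarz inequality gives
$$
m^{1/2}|\mathbb P_m(\widehat\gamma-\gamma_L)^\top b|=O_p\{(L^3\rho_m)^{1/2}L^{1/2}\}=o_p(1).
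$$
Also, $m^{1/2}|\widehat\gamma^\top(\widehat T-\mathbb P_mb)|=O_p(L^{3/2}\rho_m)=o_p(1)$.

The sets $\{\gamma^\top b:\|\gamma\|_2\le L\}$ increase to a dense subset of $\mathcal S$. Hence the deterministic functions $\gamma_L^\top b$ converge to $\Pi(\varphi\mid\mathcal S)$ in $L_2(P)$, and Chebyshev's inequality gives the expansion of $\widehat\Delta$. Finally,
$$
\widehat V=\mathbb P_m\widehat\varphi^2+\widehat J(\widehat\gamma)=E(\varphi^2)+J(\gamma_L)+o_p(1)\xrightarrow{p}E(\varphi^{*2}).
$$
The central limit theorem and Slutsky's lemma complete the proof. ∎

### B Proof of Theorem 1

(a) By (8), the tangent space contains $\mathcal T$. By Lemma 3, it remains to show that the score $s$ of any submodel $P_t$ that is differentiable in quadratic mean is orthogonal to each $b$ in (3) and (4). Since $b$ is bounded, $E(bs)$ is the derivative of $E_t(b)$ at zero.

For (3), $E_t(b)=0$ for all $t$. For (4),
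$$
E_t(b)=E_t\{G(\bar u_t-\bar u)(\bar v_t-\bar v)\}.
$$
Put $e_t=G(\bar u_t-\bar u)$, and let $\delta_t=O(|t|)$ be the $L_2$ distance between the square-root densities of $P_t$ and $P$. Then
$$
E_t(e_t^2)=(E_t-E)\{e_t(u-\bar u)\}\le\delta_t\big[2\{E_t(e_t^2)\}^{1/2}+\delta_t\big],
$$
so $E_t(e_t^2)=O(t^2)$. The same holds for $v$. Hence $E_t(b)=O(t^2)$ and $E(bs)=0$.

The estimand is a smooth function of the means of $\omega I_a\overline Y^o$ and $\omega I_a$. Thus $\phi$ is a gradient along submodels on which their second moments are locally bounded, including (8). Its projection on $\mathcal T$ is $\phi_{\rm eff}$.

(b) In (2), the term $\omega(I_a-\pi_a)\{\zeta_a-\mu(a)\}$ belongs to $\mathcal B_0$. The term $\omega(I_a-\kappa_a)(\eta_a-\zeta_a)$ vanishes where $\kappa_a=0$, and its second moment is at most $E\{\omega^2I_a(\eta_a-\zeta_a)^2\}<\infty$.

This last term has mean zero given $(Z,M,W)$, because $E(I_a\mid Z,M,W)=\kappa_a$. It also has mean zero given $(Z,A,M)$, because $E(\eta_a\mid Z,A,M)=\zeta_a$ where $\kappa_a>0$. It is therefore orthogonal to $\mathcal T$ and belongs to $\mathcal B$. Pythagoras' theorem gives the variance identity. ∎

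### C Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Couple the two arms independently given $(X,Z)$. Then Assumption 4 holds. Call the function in (5) $\phi^*$.

The difference $\phi^*-\phi$ has mean zero given $Z$ and the unordered $W$. Its conditional mean given $(Z,A,M)$ does not involve $M$. It is therefore orthogonal to $\mathcal T$ and lies in $\mathcal B$.

Let $\bar e_k$ be the average of the first $k$ residuals $Y_j(a)-\xi_a(X_j,Z)$. By normality, the conditional mean of $H_a(N)\bar e_N$ given these $k$ residuals and $Z$ is $H_a(k)\bar e_k$. Consequently $\phi^*=E(s\mid O)$, where
$$
s=\frac{H_a(N)\bar e_N}{\pi_aE\{H_a(M)\mid A=a,Z\}}+\frac{\sum_{j\le N}\{\xi_a(X_j,Z)-\zeta_a\}}{E(M\mid Z)}+\zeta_a-\mu(a).
$$
This function is square-integrable because $N$ is bounded and $H_a(N)\le NH_a(1)$. Lemma 2 gives $\phi^*\perp\mathcal B$, so $\phi^*=\phi_{\rm eff}$.

The WPSL function has the form (5), with the ratio involving $H_a$ replaced by 1 and $M/E(M\mid Z)$ replaced by $\kappa_a/\pi_a$. Given $(Z,A,M)$, the variables $\bar e_M$ and $\bar\xi_a-\zeta_a$ are uncorrelated with positive variances. The two functions thus agree exactly when both pairs of weights agree.

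The weights agree if $M$ is a function of $Z$. Conversely, agreement of the first pair makes $M$ a function of $Z$ in arm $a$, since $H_a$ is strictly increasing. Agreement of the second pair forces $\kappa_a>0$ almost surely, so $M$ has the same value in the other arm. ∎

*Proof of Proposition 2.* Assumption 4 holds because the $X_{j1}$ are independent given $Z$, and the other individual-level variables have a positive joint density given them and $Z$.

The sizes $M(1)$ and $M(0)$ are functions of $Z$ and never agree. Hence $\kappa_a=I_a$, and $\phi_{\rm WPSL}-\phi\in\mathcal B_0$ by (2).

Let $\bar\xi$ be the enrolled average of $\xi_j=5e^{X_{j1}}|X_{j2}|$, and let $\bar e$ be the enrolled average of $(1-A)\gamma+e_{Aj}$. Then $\phi_{\rm WPSL}=\phi^*+b^*$, where
$$
\phi^*=2(2A-1)\bar e+N/5-6,\qquad b^*=2(2A-1)\{\bar\xi-E(\xi_1\mid Z)\}\in\mathcal B_0 .
$$
The within-arm functions (4) vanish in this design. All other control variates are free of the outcomes and have mean zero given $Z$. Thus $\phi^*\perp\mathcal B$, and $\phi^*=\phi_{\rm eff}=\phi_{\rm rob}$. Its variance is
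$$
16+4E(1/M+1-A)=18+\tfrac12+\tfrac9{28}+E\{1/M(1)\mid N=50\}.
$$
The last term lies in $[1/15,1/10]$, which proves the first claim.

For $T\sim\mathcal N(\theta,9)$, the derivative of $\operatorname{var}|T|$ in $\theta$ is $2\operatorname{cov}(|T|,\operatorname{sign}T)$. This is nonnegative for $\theta\ge0$, because the conditional mean of $\operatorname{sign}T$ given $|T|$ is $\tanh(\theta|T|/9)$. Hence $\operatorname{var}|T|$ is smallest at $\theta=0$, where it exceeds 3.27. Conditioning on $Z$, $A$ and all the $X_{j1}$ gives
$$
E(b^{*2})\ge327\,E\Big(\frac{e^{2X_{11}}}{M}\Big)\ge\frac{327}{4}\Big\{(0.8+0.2e^2)\frac{55}{84}+e^2\frac7{30}\Big\}>262 .
$$
Therefore $V_{\rm WPSL}=V_{\rm eff}+E(b^{*2})>280$. ∎

### D Proof of Theorem 2

*The initial estimators.* For the unadjusted estimator, (6) follows from the delta method with plug-in values in (1).

For the WPSL estimator, asymptotic linearity is established in the proof of their Theorem 4(b). The error in their arm-$a$ summand is
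$$
\pi_a^{-1}\{(\widehat\kappa_a-I_a)(\widehat\eta_a-\eta_a)+(\pi_a-\widehat\kappa_a)(\widehat\zeta_a-\zeta_a)+(\widehat\kappa_a-\kappa_a)(\eta_a-\zeta_a)\}.
$$
They assume $o_p(m^{-1/4})$ nuisance errors and boundedness of $N$, $\widehat\kappa_a$ and $E(\eta_a^2\mid Z,M)$. This error is therefore $o_p(m^{-1/4})$ in $L_2(P)$. Markov's inequality within each fold gives the second part of (6).

It remains to verify (12) and apply Lemma 4.

*Part (a).* The left side of (12) is zero, and the control variates have mean zero by Lemma 2.

*Part (b).* Condition on the training data for a fold. Then $\widehat b-b$ has $L_2(P)$ norm at most $e_u+e_v$. Its mean is the expectation of $G$ times the product of the two regression errors, which is at most $e_ue_v$ in absolute value. Adding the squared bias and the variance, and summing over folds, gives (12).

*Part (c).* Replace each of $\alpha,\beta$ by its minimum with $\lfloor q/2\rfloor+1$. This preserves $\alpha+\beta>q/2$.

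The function $\bar v$ is the integral against $Q_z$ of a function bounded by one. The function $\bar u$ is one of
$$
\frac{\lambda_a(r\mid z)}{\sum_{k\ge r}\lambda_a(k\mid z)},\qquad
\frac{\pi\sum_{k\ge r}\lambda_1(k\mid z)}{\sum_a\pi_a\sum_{k\ge r}\lambda_a(k\mid z)} .
$$
For each $n$, the denominator is either bounded away from zero, or identically zero, in which case $G=0$. By Taylor's theorem, the piecewise polynomials approximate $\bar u$ and $\bar v$ with uniform errors $O(h^\alpha)$ and $O(h^\beta)$. The constants do not depend on $l$.

Condition on all $(Z_i,G_i)$ and retain the clusters with $G_i=1$. Write the data vectors as $u=\bar u+\varepsilon$ and $v=\bar v+\varepsilon'$. The pairs $(\varepsilon_i,\varepsilon_i')$ are independent, centered and bounded by one. By Lemma 2, $E(\varepsilon_i\varepsilon_i')=0$.

Let $S$ be the least-squares projection matrix, whose rank is $O(h^{-q})$. Then
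$$
m(\widehat T_l-\mathbb P_mb_l)=\bar u^\top(\mathrm I-S)\bar v+\varepsilon^\top(\mathrm I-S)\bar v+\bar u^\top(\mathrm I-S)\varepsilon'-\varepsilon^\top S\varepsilon' .
$$
The first three terms have second moments $O(m^2h^{2\alpha+2\beta})$, $O(mh^{2\beta})$ and $O(mh^{2\alpha})$. Because $E(\varepsilon_i\varepsilon_i')=0$, the last has second moment at most $2\sum_{i,j}S_{ij}^2=O(h^{-q})$.

The residual vector for $u$ differs from $\varepsilon$ by $(\mathrm I-S)\bar u-S\varepsilon$, whose expected squared norm is $O(mh^{2\alpha}+h^{-q})$. The same holds for $v$ with $\beta$ in place of $\alpha$, and truncation does not increase these errors. The left side of (12) is therefore
$$
O\{mh^{2\alpha+2\beta}+h^{2\alpha}+h^{2\beta}+(mh^q)^{-1}\}=O(\log^{-2}m).\tag{13}
$$
The constant depends on $P$ only through $\pi$, the bound on $N$, $\|P\|_{\alpha,\beta}$ and the lower bound on the nonzero enrollment probabilities. ∎

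### E Proof of Theorem 3

**Upper bounds.** Let $V$ be the claimed limit and fix $\delta>0$. Choose a finite linear combination with $\|\phi-\gamma^\top b\|\le V^{1/2}+\delta$. Use both families if $\alpha+\beta>q/2$, and only family (3) otherwise.

Write $\Delta=\Psi(E\Gamma)$, where $\Gamma=(\omega I_a\overline Y^o,\omega I_a)_{a=0,1}$. With $x_0=E_P\Gamma$, we have $\nabla\Psi(x_0)^\top\Gamma=\phi$. The function $\Psi(x)-\nabla\Psi(x_0)^\top x$ is $\delta$-Lipschitz on a small closed ball around $x_0$. Compose it with the projection onto that ball to obtain a globally $\delta$-Lipschitz function $\Psi_1$.

Consider the estimator
$$
\mathbb P_m\phi+\Psi_1(\mathbb P_m\Gamma)-\gamma^\top\widehat T,
$$
with the series statistics for family (4). It depends on the center $P$, which is permitted in $\mathcal R_m$.

For small $\epsilon$ and $P'\in\mathcal U(K,\epsilon)$, we have $\Delta(P')=E_{P'}\phi+\Psi_1(E_{P'}\Gamma)$. The observed-data density ratio lies in $[e^{-3\epsilon},e^{3\epsilon}]$. Thus the control variates $b'$ defined under $P'$ differ from $b$ by $O(\epsilon)$ uniformly.

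By (13), $mE_{P'}\|\widehat T-\mathbb P_mb'\|_2^2\to0$ uniformly over $\mathcal U(K,\epsilon)$. Minkowski's inequality now bounds the root mean squared error, multiplied by $m^{1/2}$, by
$$
e^{3\epsilon/2}\big\{V^{1/2}+\delta+\delta(E\|\Gamma\|_2^2)^{1/2}\big\}+O(\epsilon\|\gamma\|_1)+o(1).
$$
Let $m\to\infty$, then $\epsilon\to0$, and then $\delta\to0$.

**Lower bound when $\alpha+\beta<q/2$.** We construct a mixture of laws in the model that behaves like a submodel with score in $\mathcal T_0$. Fix $K,\epsilon$ and a nonzero element
$$
s=s_Z+s_M+\dot s_W+\sum_{l=1}^{\ell}s_{Ml}\dot s_{Wl}.
$$
Such elements are dense in $\mathcal T_0$. Fix also $T>0$ and a smooth function $\psi_0$ with values in $[0,1]$ and compact support in $(0,1)^q$. Constants below may depend on these choices.

*Step 1: construction.* Since $\alpha+\beta<q/2$, we can choose $h=h_m$ with $1/h$ an integer, $mh^q\to0$ and $m^{1/2}h^{\alpha+\beta}\to\infty$. Put
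$$
\vartheta=(m^{1/2}h^{\alpha+\beta})^{-1/2}\to0,\qquad \theta_1=\vartheta h^\alpha,\qquad\theta_2=\vartheta h^\beta .
$$
Then $\theta_1\theta_2=m^{-1/2}$. For $|t|\le T$, set $(\delta_1,\delta_2)=(\theta_1,t\theta_2)$ if $\theta_1\ge\theta_2$, and $(\delta_1,\delta_2)=(t\theta_1,\theta_2)$ otherwise. Thus $t$ multiplies the smaller amplitude.

Divide $[0,1]^q$ into cells of side $h$, and let $\psi$ be the rescaled copy of $\psi_0$ on each cell. Let $\sigma_{jl}$ be independent uniform signs. For $C$ in cell $j$, define $P_{t,\sigma}$ by multiplying $P_Z$, $\lambda$ and $Q$, respectively, by
$$
1+\frac{ts_Z}{\sqrt m},\qquad
1+\frac{ts_M}{\sqrt m}+\delta_1\psi\sum_l\sigma_{jl}s_{Ml},\qquad
1+\frac{ts_W}{\sqrt m}+\delta_2\psi\sum_l\sigma_{jl}s_{Wl}.
$$
These factors tend uniformly to one, preserve total mass, and preserve exchangeability.

The signed bump functions have $C^\alpha$ norm $O(h^{-\alpha})$ and $C^\beta$ norm $O(h^{-\beta})$. By Assumption 5, elements of $\mathcal S_M$ are $C^\alpha$ in $c$. For each $s_W\in\mathcal S_W$, the map $c\mapsto\int gs_W\,dQ_z$ has bounded $C^\beta$ norm uniformly over $|g|\le1$. Hence
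$$
\|P_{t,\sigma}-P\|_{\alpha,\beta}=O(\vartheta+m^{-1/2}).
$$
For large $m$, every $P_{t,\sigma}$ belongs to $\mathcal U(K,\epsilon)$.

*Step 2: the estimand.* Let $\Delta_m(t)$ be the estimand when the terms involving signs are deleted. Uniformly in $t$,
$$
m^{1/2}\Delta_m'(t)\to E\{\phi(s_Z+s_M+\dot s_W)\}=E(\phi s),\tag{14}
$$
where the equality follows from Lemma 2.

Each cell has probability $O(h^q)$. The signs change $\mu(a)$ by $\delta_2\sum_{j,l}\sigma_{jl}c_{jl}$, where the Cauchy–Schwarz inequality and Assumption 1 give $\sum_{j,l}c_{jl}^2=O(h^q)$. Since $f$ is locally Lipschitz,
$$
\sup_{|t|\le T}mE_\sigma\{\Delta(P_{t,\sigma})-\Delta_m(t)\}^2=O(mh^q)\to0.\tag{15}
$$

*Step 3: information in the mixture.* Let $\mathcal I_m(t)$ be the Fisher information of $E_\sigma P_{t,\sigma}^{\otimes m}$. The variables $Z_1,\dots,Z_m$ contribute $E(s_Z^2)+o(1)$. Given these variables, different cells are independent under the mixture, so their conditional informations add.

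In a cell containing one cluster, the conditional density ratio is
$$
\Big(1+\frac{ts_M}{\sqrt m}\Big)\Big(1+\frac{t\dot s_W}{\sqrt m}\Big)+\frac{t}{\sqrt m}\,\psi^2\sum_ls_{Ml}\dot s_{Wl}.
$$
All such cells together contribute at most
$$
E\Big(s_M+\dot s_W+\psi^2\sum_ls_{Ml}\dot s_{Wl}\Big)^2+o(1).
$$

In a cell containing $k\ge2$ clusters, the conditional density ratio is the sign average of a product of $2k$ factors. For large $m$ it is at least $2^{-k}$. Expand the product into at most $(\ell+2)^{2k}$ monomials.

A monomial that depends on $t$ contains either a factor $m^{-1/2}$, or the smaller amplitude together with a sign. In the latter case it survives averaging only if it contains another sign, and hence another amplitude. The product of those two amplitudes is at most $\theta_1\theta_2=m^{-1/2}$. The $t$-derivative of the density ratio is therefore at most $c_1^km^{-1/2}$ in absolute value, and the information is at most $c_2^k/m$, for constants $c_1,c_2$.

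Let $p_j=O(h^q)$ be the cell probabilities under parameter $t$. The cells with at least two clusters contribute at most
$$
\frac1m\sum_j\sum_{k\ge2}\frac{(c_2mp_j)^k}{k!}=O(mh^q)\to0 .
$$

Let $\iota$ be the volume of $\{\psi_0\ne1\}$ in the unit cube. The density of $C$ is bounded, so $pr(\psi\ne1)=O(\iota)$. Also, $s_Z$ is orthogonal to the other terms. Thus, uniformly in $t$,
$$
\mathcal I_m(t)\le E(s^2)+c_3\iota+o(1),\tag{16}
$$
where $c_3$ depends only on $s$ and $P$.

*Step 4: the van Trees inequality.* Take a fixed smooth density on $[-1,1]$ that vanishes at the endpoints and has finite Fisher information $c_4$. Rescale it to a prior on $[-T,T]$.

The mixture density ratio is a polynomial in $t$, bounded above and away from zero for each fixed $m$. The van Trees inequality (Gill and Levit, 1995) therefore gives, for every estimator,
$$
E\{\widehat\Delta-\Delta_m(t)\}^2\ge\frac{\{E\Delta_m'(t)\}^2}{E\,\mathcal I_m(t)+c_4/T^2},
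$$
where the expectations include the prior.

The maximum risk is at least the Bayes risk. Combine this with (14)–(16) and Minkowski's inequality, and then let $T\to\infty$ and $\iota\to0$. We obtain
$$
\liminf_m\mathcal R_m(K,\epsilon)\ge\frac{\{E(\phi s)\}^2}{E(s^2)} .
$$
The supremum over $s$ is $\|\Pi(\phi\mid\mathcal T_0)\|^2$, which equals $V_{\rm rob}$ by Lemma 3.

**Lower bound when $\alpha+\beta>q/2$.** Repeat the argument with $\ell=0$, so that no cells or signs are needed. Then (14) holds and $\mathcal I_m(t)\to E(s^2)$. The resulting bound is $\|\Pi(\phi\mid\mathcal T)\|^2=V_{\rm eff}$. ∎

### F Proof of Corollary 1

Consider the triples at finite distance from $P$ in the metric $\|P'-P''\|_{\alpha,\beta}+d(P',P'')$. This space is complete, because Hölder spaces and spaces of bounded log density ratios are complete. Take a small open ball around $P$ that is contained in $\mathcal U(K,\epsilon)$. All its members satisfy the conditions of Theorem 3 with the same $r_0$.

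For integer $k$ and rational $v$, let $F_{k,v}$ be the set of $P'$ in this ball such that $mE_{P'}\{\widehat\Delta-\Delta(P')\}^2\le v$ for all $m\ge k$. It is relatively closed by Fatou's lemma. If $P'$ is an interior point of $F_{k,v}$, Theorem 3 centered at $P'$ gives $V_{\rm rob}(P')\le v$.

Any law at which the limit superior of the scaled risk is less than $V_{\rm rob}$ therefore lies on the boundary of some $F_{k,v}$. These countably many boundaries are nowhere dense. By Baire's theorem, they do not cover the ball. ∎

## References

Balzer, L. B., Zheng, W., van der Laan, M. J. and Petersen, M. L. (2019). A new approach to hierarchical data analysis: targeted maximum likelihood estimation for the causal effect of a cluster-level exposure. *Stat. Methods Med. Res.* 28, 1761–1780.

Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.

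Bugni, F., Canay, I. A., Shaikh, A. M. and Tabord-Meehan, M. (2025). Inference for cluster randomized experiments with nonignorable cluster sizes. *J. Polit. Econ. Microeconomics*. arXiv:2204.08356.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory* 34, 277–301.

Chen, X. and Li, F. (2026). Optimal estimation of generalized causal effects in cluster-randomized trials with multiple outcomes. arXiv:2601.13428.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21, C1–C68.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *J. Multivariate Anal.* 50, 30–40.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

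Gottlieb, D. H. (1966). A certain class of incidence matrices. *Proc. Amer. Math. Soc.* 17, 1233–1237.

Li, F., Tong, J., Fang, X., Cheng, C., Kahan, B. C. and Wang, B. (2025). Model-robust standardization in cluster-randomized trials. arXiv:2505.19336.

Nevalainen, J., Datta, S. and Oja, H. (2014). Inference on the marginal distribution of clustered data with informative cluster size. *Statist. Papers* 55. arXiv:1803.01175.

Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56, 1168–1186.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18, 925–938.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 285–319.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89, 846–866.

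Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Su, F. and Ding, P. (2021). Model-assisted analyses of cluster-randomized experiments. *J. R. Stat. Soc. B* 83, 994–1015.

Wang, B., Li, F. and Wang, R. (2024). Handling incomplete outcomes and covariates in cluster-randomized trials: doubly-robust estimation, efficiency considerations, and sensitivity analysis. arXiv:2401.11278.

Wang, B., Park, C., Small, D. S. and Li, F. (2024). Model-robust and efficient covariate adjustment for cluster-randomized experiments. *J. Amer. Statist. Assoc.* 119, 2959–2971. arXiv:2210.07324.
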